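# Differentially Private Equilibrium Learning without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy gradient descent ascent solves convex-concave stochastic minimax problems at the optimal private rate $1/\sqrt n+\sqrt{d\log(1/\delta)}/(n\epsilon)$. The known proofs rest on algorithmic stability, and they need every data point to define a monotone game. We show that monotonicity is unnecessary. For any $N$-player stochastic game with bounded gradients and total dimension $d$, a polynomial-time $(\epsilon,\delta)$-differentially private algorithm finds a first-order coarse correlated equilibrium of the population game at this rate, up to a factor $\log(eN)\log n$. The guarantee covers all players simultaneously and assumes neither convexity nor smoothness. We prove an analogous bound for correlated equilibria of finite games. Lower bounds match up to logarithms for continuous games and for finite games with two actions per player. Existing techniques lose a factor as large as $d^{1/4}$. Our method runs noisy descent ascent on an auxiliary convex-concave problem, which reweights the sample to cancel the bias caused by reusing it.

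## 1 Introduction

Many learning tasks are games in which each cost is an average over a population. Player $j\in[N]$ chooses $x^j\in\mathcal X_j\subset\mathbb R^{d_j}$ and pays
$$F_j(x)=\mathbb E_{z\sim\mathcal D}[f_j(x;z)],\qquad x=(x^1,\dots,x^N).$$
The distribution $\mathcal D$ is seen only through an i.i.d. sample $S=(z_1,\dots,z_n)$. Minimax problems are the case $N=2$, $f_1=-f_2$. We write $d=\sum_jd_j$.

When the $z_i$ describe individuals, the computed solution should be differentially private (DP) [Dwork et al., 2006]. Yang et al. [2022] analyzed noisy stochastic gradient descent ascent (DP-SGDA) for convex-concave losses. They showed that its weak primal-dual population risk has the optimal order
$$\gamma_{n,d}:=\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}.$$
The algorithm passes over the data many times. It still generalizes because coupled runs on neighboring datasets stay close, which follows from monotonicity of each sample's gradient field.

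The weak primal-dual risk is the sum of the two players' gains from deviating against the law of the output. It therefore measures how far that law is from a *coarse correlated equilibrium*. This notion makes sense in every game, and without privacy one-pass gradient play reaches it at rate $1/\sqrt n$ with no monotonicity. We ask whether the private rate $\gamma_{n,d}$ also survives.

The available tools do not show this. Without monotonicity, coupled runs can separate. One can instead derive generalization from privacy itself, but privacy level $\epsilon'\le\epsilon$ then gives error about $\epsilon'+\sqrt d/(n\epsilon')$, which is at least $d^{1/4}/\sqrt n$. One-pass private online learning does no better. For $d=n$ and $\epsilon=1$, both routes give $n^{-1/4}$ where the target is $n^{-1/2}$. We close this gap up to logarithms; see Table 1.

| Algorithm | Structure needed | Measure | Rate |
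|---|---|---|---|
| Yang et al. [2022]; Boob and Guzmán [2021] | each sample monotone | weak gap | $O(\gamma_{n,d})$ |
| Bassily et al. [2023, 2024] | each sample monotone | strong gap | $\tilde O(\gamma_{n,d})$ |
| DP-FTRL [Kairouz et al., 2021]† | none | $\triangle$ | $\tilde O(d^{1/4}/\sqrt{n\epsilon})$ |
| Noisy gradient play with Bassily et al. [2016]† | none | $\triangle$ | $\tilde O(d^{1/4}/\sqrt n+\gamma_{n,d})$ |
| Theorem 3 | none | $\triangle$ | $O(\gamma_{n,d}\log(eN)\log n)$ |
| Theorem 5 | finite game | $\triangle^{\rm ce}$ | $O(\gamma_{n,d}\log(ed)\log n)$ |

*Table 1: Population guarantees for $\epsilon\le1$ and bounded gradients or costs. The gaps $\triangle$ and $\triangle^{\rm ce}$ are defined in Section 2.3. Rows marked † are consequences of the cited work and are not stated there.*

Our contributions are as follows.

- We build a private oracle that answers about $n/\log n$ adaptive gradient queries with nearly unbiased estimates of the *population* gradient. Its bias is $\tilde O(1/\sqrt n)$ in every dimension.
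- For games with arbitrary bounded gradient fields, we attain the rate $\gamma_{n,d}$ up to $\log(eN)\log n$, for the worst-off player. We prove a lower bound of order $\gamma_{n,d}$ for every division of the dimension among the players. To our knowledge, this is the first near-optimal rate for general non-monotone games.
- For finite games with $d$ actions in total, we obtain correlated equilibria at rate $\tilde O(\gamma_{n,d})$.

### 1.1 Motivating Examples

**Generative adversarial networks.** With the non-saturating generator loss of Goodfellow et al. [2014], GAN training is neither zero-sum nor convex. Theorem 3 still controls both players' first-order deviation gains on the population.

**Competing sellers.** Suppose $N$ sellers choose prices from finite menus, and $z$ records one customer's valuations. A mediator with past customer records wants to publish a joint pricing scheme that no seller wishes to leave. This is a finite general-sum game, and Theorem 5 applies.

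### 1.2 Related Work

**Private minimax problems and variational inequalities.** Optimal weak-gap rates are due to Boob and Guzmán [2021], Yang et al. [2022] and, in nearly linear time and up to logarithms, Zhang et al. [2022]. Bassily et al. [2023, 2024] obtained near-optimal strong gaps. These results assume convexity-concavity or monotonicity of each sample. From Yang et al. we take a separate noise level for each block. Like them, we use noisy descent ascent, but we apply it to an auxiliary problem instead of the game.

**Equilibria of general games.** Our continuous solution concept is the expected variational inequality of Zhang et al. [2025] with constant deviations; see also Ahunbay [2024]. Kearns et al. [2014] and Liu et al. [2025] compute equilibria while protecting the players' own utilities. Their games are fixed, so no question of generalization arises.

**Reweighting and debiasing.** Fitting weights to noisy answers is the idea behind private multiplicative weights [Hardt and Rothblum, 2010; Hardt et al., 2012], which Liu et al. [2021] run on a public sample. Dimension-free denoising goes back to the projection mechanism [Nikolov et al., 2013]. In our setting the reweighted sample is private and has already influenced the query. We handle the first difficulty with the billboard argument of Hsu et al. [2014]. We handle the second through posterior likelihood ratios, in the spirit of Jung et al. [2020]. Our last debiasing step is randomized multilevel Monte Carlo [Blanchet and Glynn, 2015; Asi et al., 2021], used under privacy by Ghazi et al. [2024].

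## 2 Problem Formulation

### 2.1 Assumptions and Notations

Logarithms are natural unless a base is shown, and $C,c>0$ are universal constants. All maps are measurable. Throughout, $n\ge200$, $0<\epsilon\le1$ and $0<\delta\le1/n$. Put
$$m=\lfloor n/2\rfloor,\qquad \rho=\frac{\epsilon^2}{16\log(1/\delta)}\le\frac1{16\log n}.$$

Player $j$ is described by a field $g_j(x;z)\in\mathbb R^{d_j}$, typically $\nabla_{x^j}f_j(x;z)$. Let $\bar g_j(x)=\mathbb E_z[g_j(x;z)]$.

**Assumption (A1).** Each $\mathcal X_j$ is compact and convex with diameter at most $D_j$, and $\|g_j(x;z)\|_2\le G_j$ for all $x,z$.

**Assumption (A2).** Each $F_j$ is convex in $x^j$, with subgradient $\bar g_j(x)$.

Only (A1) is needed for our bound. Assumption (A2) serves to interpret it.

A *query with $M$ blocks* is a map $q=(q^1,\dots,q^M)$ with $q^j(z)\in\mathbb R^{d_j}$ and $\|q^j(z)\|_2\le1$, where again $d=\sum_jd_j$. We write
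$$\|y\|_\circ=\max_{j\le M}\|y^j\|_2,\qquad \kappa=\log(eM).$$
For $u\in\mathbb R^m$, let $|u|^2=\frac1m\sum_iu_i^2$.

### 2.2 The Calibrated Algorithm

Two datasets are neighbors if they differ in one entry. An algorithm $A$ is $(\epsilon,\delta)$-DP if $\mathbb P[A(S)\in O]\le e^\epsilon\mathbb P[A(S')\in O]+\delta$ for all neighbors $S,S'$ and events $O$.

We split $S$ into a *reference set* $z_1,\dots,z_m$, reused for every query, and a *stream* $z_{m+1},\dots,z_{2m}$, each point of which is used at most once. The reference mean of a query is cheap to privatize, but adaptivity biases it. A small stream batch is unbiased, but privatizing its mean requires noise of very large norm. We combine the two.

For a query $q$ and weights $u\in[-1,1]^m$, set
$$\Psi(u)=\frac1m\sum_{i=1}^m(1+u_i)q(z_i),\qquad r(u)=\Psi(u)-\bar q,$$
where $\bar q$ is the mean of $q$ on a stream batch. The problem
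$$\min_{u\in[-1,1]^m}\ \max_{v\ge0,\ \sum_jv_j=1}\ \frac12\sum_{j=1}^Mv_j\|r^j(u)\|_2^2\tag{1}$$
is convex-concave whatever the game. Algorithm 1 alternates a private ascent step on (1) with a noisy descent step. The ascent step is the exponential mechanism [McSherry and Talwar, 2007].

> **Algorithm 1: $\mathrm{Cal}(q,b)$**
> 1. Let $\bar q$ be the mean of $q$ on the next $b$ unused stream points.
> 2. Set $K=\lfloor b\rho/\kappa\rfloor$, $\tau^2=4/(\kappa b)$, $\sigma^2=16d/(mb\rho)$ and $u_0=0$.
> 3. For $s=0,\dots,K-1$:
>    - draw $j_s\in[M]$ with probability proportional to $\exp(\|r^j(u_s)\|_2/(2\tau))$;
>    - draw $y_s\sim\mathcal N(r^{j_s}(u_s),\tau^2I)$;
>    - set $u_{s+1,i}=\Pi_{[-1,1]}\big(u_{s,i}-\langle y_s,q^{j_s}(z_i)\rangle\big)$ for $i\in[m]$.
> 4. Let $\bar u=\frac1{K+1}\sum_{s=0}^Ku_s$. Return $\Psi(\bar u)+\zeta$, with independent blocks $\zeta^j\sim\mathcal N(0,\sigma^2I/d_j)$.

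Large batches have small bias, and the oracle uses them only rarely. Define
$$J=\Big\lfloor\log_2\frac m{8\log n}\Big\rfloor,\qquad T=\Big\lfloor\frac m{20J}\Big\rfloor,\qquad\Gamma=\kappa J\Big(1+\frac d{m\rho}\Big).$$
Since $n\ge200$, we have $J\ge1$ and $T\ge m/(40J)$.

> **Algorithm 2: Oracle answer to the query $q_t$, $t\le T$**
> 1. Draw $k_t$ with $\mathbb P[k_t=k]=2^{-k}$ for $1\le k\le J$, and $\mathbb P[k_t=0]=2^{-J}$.
> 2. If more than $m/2$ stream points have been used, return $\hat g_t=0$.
> 3. Otherwise return
> $$\hat g_t=\mathrm{Cal}(q_t,1)+2^{k_t}\big(\mathrm{Cal}(q_t,2^{k_t})-\mathrm{Cal}(q_t,2^{k_t-1})\big),$$
> omitting the second term when $k_t=0$.

> **Algorithm 3: Calibrated private gradient play**
> 1. Fix $x_1\in\prod_j\mathcal X_j$. Set $M=N$ and $\eta=1/\sqrt{T\Gamma}$.
> 2. For $t=1,\dots,T$, send $q_t^j(z)=g_j(x_t;z)/G_j$ to the oracle and set $x_{t+1}^j=\Pi_{\mathcal X_j}(x_t^j-\eta D_j\hat g_t^j)$.
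> 3. Output the uniform distribution $\pi$ on $x_1,\dots,x_T$.

### 2.3 Measures of Utility

**Definition 1 (Equilibrium gap).** For a distribution $\pi$ on $\prod_j\mathcal X_j$, let
$$\triangle_j(\pi)=\max_{y\in\mathcal X_j}\mathbb E_{x\sim\pi}\langle\bar g_j(x),x^j-y\rangle,\qquad\triangle(\pi)=\max_{j\le N}\frac{\triangle_j(\pi)}{G_jD_j}.$$

In a *finite game*, player $j$ has a finite action set $\mathcal A_j$ and costs $f_j(\mathbf a;z)\in[0,1]$, where $\mathbf a=(a^1,\dots,a^N)$. In this case $d=\sum_j|\mathcal A_j|$.

**Definition 2 (Correlated equilibrium gap).** For a distribution $\pi$ on action profiles, let
$$\triangle^{\rm ce}(\pi)=\max_j\max_{a,a'\in\mathcal A_j}\mathbb E_{\mathbf a\sim\pi}\Big[\mathbb 1\{a^j=a\}\big(F_j(a,\mathbf a^{-j})-F_j(a',\mathbf a^{-j})\big)\Big].$$

This gap vanishes exactly at correlated equilibria. In both definitions the maxima lie inside the expectation over $S$ and the algorithm, so a player may choose a deviation after seeing $\pi$.

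## 3 Main Results

An *analyst* is any randomized rule that chooses $q_t$ from the earlier answers, with no other access to $S$.

**Theorem 1 (Privacy).** The interaction of Algorithm 2 with any analyst is $(\epsilon,\delta)$-DP. In particular, Algorithm 3 is $(\epsilon,\delta)$-DP.

The proof is in Appendix A. It rests on a stability property: when runs on neighboring datasets share the released values $j_s,y_s$, their weights differ in at most one coordinate.

Let $\mathcal G_t$ be the $\sigma$-field generated by the reference set, the stream points used before round $t$, and all draws up to and including the choice of $q_t$. Put
$$\mu_t=\mathbb E_{z\sim\mathcal D}[q_t(z)],\qquad\beta_t=\mathbb E[\hat g_t\mid\mathcal G_t]-\mu_t.$$

**Theorem 2 (Population accuracy).** For every distribution, every analyst and every $t\le T$,
$$\mathbb E\|\beta_t\|_\circ^2\le\frac{C\kappa\log n}n,\qquad\mathbb E\|\hat g_t\|_\circ^2\le C\Gamma.$$

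The proof, in Appendix B, has three steps.

1. Privacy implies that the overfitting of the reference set can be undone by small weights. There is $u^*$ with $|u^*|^2\approx\rho$ such that $\Psi(u^*)$ is within about $\sqrt{\kappa/n}$ of $\mu_t$.
2. Algorithm 1 competes with $u^*$. Its noise acts only through inner products with vectors of norm at most one, so the dimension does not enter. The squared error of $\Psi(\bar u)$ is $O(\kappa/b)$, as for a non-private batch.
3. The expectation of the oracle's answer telescopes to that of the largest batch.

**Remark 1.** Algorithm 3 evaluates the fields $O(n^2)$ times. All calls to Algorithm 1 together make at most $m\rho$ inner iterations. Apart from field evaluations and projections, the arithmetic cost is $O(n^2d)$.

### 3.1 Continuous Games

**Theorem 3.** Under (A1), the output of Algorithm 3 satisfies
$$\mathbb E[\triangle(\pi)]\le C\log(eN)\log n\left(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\right).$$

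The proof is in Appendix C. The bound specializes to the usual solution concepts.

**Corollary 1.** Assume (A1). Let $B$ be the bound of Theorem 3, and let $\bar x$ be the mean of $\pi$.

(a) Under (A2), $\pi$ is an approximate coarse correlated equilibrium:
$$\mathbb E\max_j\max_{y\in\mathcal X_j}\frac{\mathbb E_{x\sim\pi}[F_j(x)-F_j(y,x^{-j})]}{G_jD_j}\le B.$$

(b) Under (A2) with $N=2$ and $F_1=-F_2=F$,
$$\mathbb E\Big[\max_vF(\bar x^1,v)-\min_wF(w,\bar x^2)\Big]\le(G_1D_1+G_2D_2)B.$$

(c) Let $N=1$. If some $x^*\in\mathcal X_1$ and some function $\psi$ satisfy $\langle\bar g_1(x),x-x^*\rangle\ge\psi(x)$ for all $x$, then $\mathbb E\,\mathbb E_{x\sim\pi}\psi(x)\le G_1D_1B$.

**Remark 2.** In part (b) only the population objective must be convex-concave; the individual losses may be nonconvex-nonconcave. Part (c) covers Minty-type conditions and star-convex population risks.

**Theorem 4 (Lower bound).** Let $n\ge10^4$, $\delta\le n^{-2}$ and $d\ge400\log(1/\delta)$. For all positive integers $d_1,\dots,d_N$ with sum $d$, there is a game satisfying (A1) and (A2), with $G_j=D_j=1$, in which every $(\epsilon,\delta)$-DP algorithm has
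$$\sup_{\mathcal D}\mathbb E[\triangle(\pi)]\ge c\min\{1,\gamma_{n,d}\}.$$
The same bound holds for $\triangle^{\rm ce}$ in finite games with $N\ge400\log(1/\delta)$ players and two actions each.

The proof is in Appendix E. It adapts fingerprinting [Bun et al., 2014; Dwork et al., 2015] and the group privacy argument of Steinke and Ullman [2016]. For one player this rate is the known rate of private stochastic convex optimization [Bassily et al., 2019].

**Remark 3.** The hard games have linear costs and are monotone. Thus, in the range of Theorem 4, dropping monotonicity changes the minimax rate by at most a factor $O(\log(eN)\log n)$.

### 3.2 Finite Games

We use one scalar block for each pair $(j,a)$, so $M=d$. The players run regret matching [Hart and Mas-Colell, 2000] with a polynomial potential [Cesa-Bianchi and Lugosi, 2006].

Let $M'=\sum_j|\mathcal A_j|^2$, $p=2\log(eM')$ and $R_0=0\in\mathbb R^{M'}$. For $t=1,\dots,T$:

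1. Let $x_t^j$ be a stationary distribution of the continuous-time Markov chain on $\mathcal A_j$ with rate $(R_{t-1}^{j,a,a'})_+^{p-1}$ from $a$ to $a'$.
2. Draw $a_t^j\sim x_t^j$ independently over $j$, and query $q_t^{j,a}(z)=f_j(a,\mathbf a_t^{-j};z)$.
3. Set $R_t^{j,a,a'}=R_{t-1}^{j,a,a'}+x_t^j(a)(\hat g_t^{j,a}-\hat g_t^{j,a'})$.

The output $\pi$ is uniform on $\mathbf a_1,\dots,\mathbf a_T$.

**Theorem 5.** This procedure is $(\epsilon,\delta)$-DP, and
$$\mathbb E[\triangle^{\rm ce}(\pi)]\le C\log(ed)\log n\left(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\right).$$

The proof is in Appendix D. By Theorem 4, the bound is tight up to logarithms when each player has two actions. We do not claim tightness for large action sets.

## 4 Conclusion

We have shown that the private rate known for convex-concave problems holds, up to logarithms, for coarse correlated equilibria of general games. The stability that monotonicity used to supply now comes from an auxiliary convex-concave problem over sample weights. It remains open whether the factor $\log(eN)\log n$ can be removed, and whether nearly linearly many gradient evaluations suffice.

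## References

- M. Ş. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv:2403.18174, 2024.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.
- R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.
- R. Bassily, C. Guzmán, M. Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. COLT, 2023.
- R. Bassily, C. Guzmán, M. Menart. Private algorithms for stochastic saddle points and variational inequalities: Beyond Euclidean geometry. arXiv:2411.05198, 2024.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
- J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.
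- D. Boob, C. Guzmán. Optimal algorithms for differentially private stochastic monotone variational inequalities and saddle-point problems. arXiv:2104.02988, 2021.
- M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi. Differentially private optimization with sparse gradients. NeurIPS, 2024.
- I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.
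- M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. NeurIPS, 2012.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.
- J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC, 2014.
- A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.
- C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS, 2020.
- P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.
- M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: Incentives and privacy. ITCS, 2014.
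- M. Liu, G. Farina, A. Ozdaglar. Differentially private equilibrium finding in polymatrix games. arXiv:2503.09538, 2025.
- T. Liu, G. Vietri, T. Steinke, J. Ullman, Z. S. Wu. Leveraging public data for practical private query release. ICML, 2021.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC, 2013.
- T. Steinke, J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.
- Z. Yang, S. Hu, Y. Lei, K. R. Varshney, S. Lyu, Y. Ying. Differentially private SGDA for minimax problems. UAI, 2022.
- B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm. Expected variational inequalities. arXiv:2502.18605, 2025.
- L. Zhang, K. K. Thekumparampil, S. Oh, N. He. Bring your own algorithm for optimal differentially private stochastic minimax optimization. NeurIPS, 2022.

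# Appendix

## A Proof of Theorem 1

Call two laws $P,Q$ *$\rho$-close* if they are mutually absolutely continuous and, in both orders,
$$\mathbb E_Q[(dP/dQ)^\lambda]\le e^{\lambda(\lambda-1)\rho}\quad\text{for all }\lambda>1.$$
An algorithm is $\rho$-zCDP (zero-concentrated DP) if its output laws on neighboring datasets are $\rho$-close.

**Lemma 1 [Bun and Steinke, 2016].**

(a) Gaussians with covariance $\tau^2I$ and means at distance at most $\Delta$ are $\Delta^2/(2\tau^2)$-close.

(b) Laws with density ratio in $[e^{-\epsilon_0},e^{\epsilon_0}]$ are $\epsilon_0^2/2$-close.

(c) If the $s$-th terms of two random sequences have $\rho_s$-close conditional laws given every common past, then the sequences are $\sum_s\rho_s$-close. Post-processing preserves closeness.

(d) $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

The *transcript* consists of the analyst's coins, the levels $k_t$, and the values $j_s$, $y_s$ and the output of every call to Algorithm 1.

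**Lemma 2.** The transcript is $\rho$-zCDP.

*Proof.* Fix the analyst's coins and the levels, which are independent of the data. This fixes the batches of all calls. Each batch size satisfies $b\le2^J\le m/8$, and the sizes sum to at most $m/2+2^{J+1}\le m$.

Consider runs on neighboring datasets with a common past transcript. They use the same query. Moreover, $u_{s,i}$ is a function of $z_i$ and the transcript alone.

Suppose that within one call every block of $r(u_s)$ differs between the runs by at most $\Delta$. The laws of $j_s$ then have density ratio in $[e^{-\Delta/\tau},e^{\Delta/\tau}]$. By Lemma 1(a,b), the loop of this call contributes at most $K\Delta^2/\tau^2$ to the sum in Lemma 1(c).

*The datasets differ in a stream point.* Only the call using that point is affected. There $\Delta=2/b$, and the contribution is $K\kappa/b\le\rho$. Given the past transcript, the returned value has the same law in both runs.

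*The datasets differ in a reference point $z_i$.* All weights except the $i$-th agree. Since $0\le1+u_i\le2$, each block of $\Psi(u_s)$ and of $\Psi(\bar u)$ differs by at most $\Delta=4/m$. A call with batch size $b$ therefore contributes at most
$$\frac{16K}{m^2\tau^2}+\sum_j\frac{16/m^2}{2\sigma^2/d_j}\le\frac{4\rho b^2}{m^2}+\frac{\rho b}{2m}\le\frac{\rho b}m.$$
These contributions sum to at most $\rho$. ∎

Theorem 1 follows from Lemma 1(d), because $\rho+2\sqrt{\rho\log(1/\delta)}=\rho+\epsilon/2\le\epsilon$.

## B Proof of Theorem 2

We begin with a standard inequality [Juditsky and Nemirovski, 2008].

**Lemma 3.** For vectors with $M$ blocks, let $p=2\log(eM)$ and $\phi(y)=\frac12(\sum_j\|y^j\|_2^p)^{2/p}$. Then
$$\tfrac12\|y\|_\circ^2\le\phi(y),\qquad\phi(y+h)\le\phi(y)+\langle\nabla\phi(y),h\rangle+3\log(eM)\|h\|_\circ^2.\tag{2}$$
Consequently, square-integrable martingale differences $\omega_t$ satisfy
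$$\mathbb E\Big\|\sum_t\omega_t\Big\|_\circ^2\le6\log(eM)\sum_t\mathbb E\|\omega_t\|_\circ^2.\tag{3}$$

*Proof.* The first inequality is immediate. Let $U(y)=\sum_j\|y^j\|_2^p$. By Hölder's inequality,
$$\nabla^2U(y)[h,h]\le p(p-1)\sum_j\|y^j\|_2^{p-2}\|h^j\|_2^2\le p(p-1)U(y)^{1-2/p}U(h)^{2/p}.$$
The map $s\mapsto s^{2/p}$ is concave. Hence, for $y\ne0$,
$$\nabla^2\phi(y)[h,h]\le(p-1)U(h)^{2/p}\le pM^{2/p}\|h\|_\circ^2\le6\log(eM)\|h\|_\circ^2.$$
Since $\phi$ is continuously differentiable everywhere, integration along a segment gives (2). Applying (2) to the partial sums and taking expectations gives (3). ∎

### B.1 Generalization after Reweighting

**Lemma 4.** Let $H$ be the output of a $\rho$-zCDP algorithm on $S\sim\mathcal D^n$. Let $q$ be a query determined by $H$, with population mean $\mu$. There is $u^*\in[-1,1]^m$, a function of $H$ and the reference set, such that
$$\mathbb E|u^*|^2\le3\rho,\qquad\mathbb E\|\Psi(u^*)-\mu\|_\circ^2\le61\kappa/m.$$

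The weights $u^*$ also depend on $\mathcal D$ and are used only in the analysis.

*Proof.* Fix $i\le m$. Let $z_i'$ be an independent draw from $\mathcal D$, and let $H'$ be the output when $z_i'$ replaces $z_i$. Let $Q_i$ be the law of $(H,z_1,\dots,z_i)$ and $P_i$ the law of $(H',z_1,\dots,z_i)$.

Given $(S,z_i')$, the laws of $H$ and $H'$ are $\rho$-close. By Lemma 1(c), so are $P_i$ and $Q_i$. Thus $\Lambda_i=\frac{dP_i}{dQ_i}(H,z_1,\dots,z_i)$ satisfies
$$\mathbb E\Lambda_i=1,\qquad\mathbb E\Lambda_i^\lambda\le e^{\lambda(\lambda-1)\rho}\quad(\lambda>1).\tag{4}$$
Under $P_i$, the last coordinate has law $\mathcal D$ and is independent of the others. Those other coordinates have the same joint law under $P_i$ and $Q_i$. Therefore
$$\mathbb E[\Lambda_iq(z_i)\mid H,z_1,\dots,z_{i-1}]=\mu.\tag{5}$$

Set $u_i^*=\min\{\Lambda_i,2\}-1$. By (4),
$$\mathbb E(u_i^*)^2\le\mathbb E(\Lambda_i-1)^2\le e^{2\rho}-1\le3\rho.$$
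Next, write
$$\Psi(u^*)-\mu=\frac1m\sum_i\big(\Lambda_iq(z_i)-\mu\big)-\frac1m\sum_i(\Lambda_i-2)_+q(z_i).$$

By (5), the first sum consists of martingale differences for the filtration $\sigma(H,z_1,\dots,z_i)$. Each has second moment at most $\mathbb E(\Lambda_i+1)^2\le5$. By (3), the first average has second moment at most $30\kappa/m$.

For the second average, use $(s-2)_+^2\le4(s/2)^\lambda$ with $\lambda=4\log n$. Since $\rho\le1/(16\log n)$,
$$\mathbb E(\Lambda_i-2)_+^2\le4\cdot2^{-\lambda}e^{\lambda^2\rho}\le4n^{1-4\log2}\le1/n.$$
By convexity, the second average has second moment at most $1/n$. In total,
$$\mathbb E\|\Psi(u^*)-\mu\|_\circ^2\le60\kappa/m+2/n\le61\kappa/m.\qquad∎$$

### B.2 Optimization Error of the Calibration

**Lemma 5.** Fix the reference set, a query $q$ with population mean $\mu$, and any $u^*\in[-1,1]^m$. If Algorithm 1 uses $b$ independent draws from $\mathcal D$, then
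$$\mathbb E\|\Psi(\bar u)-\mu\|_\circ^2\le\frac{8\kappa|u^*|^2}{b\rho}+32\|\Psi(u^*)-\mu\|_\circ^2+\frac{912\kappa}b,\qquad\mathbb E\|\zeta\|_\circ^2\le\frac{64\kappa d}{mb\rho}.$$

*Proof.* Condition on $\bar q$ and put $e_*=\|r(u^*)\|_\circ$. For the analysis only, run one further iteration $s=K$. Write $j=j_s$ and $h_s=\|r^j(u_s)\|_2$. Projection is nonexpansive, so
$$|u_{s+1}-u^*|^2\le|u_s-u^*|^2-2\langle y_s,r^j(u_s)-r^j(u^*)\rangle+\frac1m\sum_i\langle y_s,q^j(z_i)\rangle^2.$$
Given $u_s$ and $j_s$, each $\langle y_s,q^j(z_i)\rangle^2$ has expectation at most $h_s^2+\tau^2$. Hence
$$\begin{aligned}\mathbb E\big[|u_{s+1}-u^*|^2\mid u_s,j_s\big]&\le|u_s-u^*|^2-h_s^2+2h_se_*+\tau^2\\&\le|u_s-u^*|^2-\tfrac12h_s^2+2e_*^2+\tau^2.\end{aligned}$$
Summing over $s$ gives
$$\frac1{K+1}\sum_{s=0}^K\mathbb Eh_s^2\le\frac{2|u^*|^2}{K+1}+4e_*^2+2\tau^2.\tag{6}$$

Let $v$ be the law of $j_s$ given $u_s$. Its entropy $\mathrm{Ent}(v)$ is at most $\kappa$, and
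$$\mathbb E[h_s\mid u_s]+2\tau\,\mathrm{Ent}(v)=2\tau\log\sum_je^{\|r^j(u_s)\|_2/(2\tau)}\ge\|r(u_s)\|_\circ.$$
Thus $\mathbb E\|r(u_s)\|_\circ^2\le2\mathbb Eh_s^2+8\tau^2\kappa^2$. The map $r$ is affine, $K+1\ge b\rho/\kappa$, and $\tau^2=4/(\kappa b)$. So convexity and (6) yield
$$\mathbb E\|r(\bar u)\|_\circ^2\le\frac{4\kappa|u^*|^2}{b\rho}+8e_*^2+\frac{48\kappa}b.$$

Now average over the batch. By (3), $\mathbb E\|\bar q-\mu\|_\circ^2\le24\kappa/b$. It follows that
$$\mathbb Ee_*^2\le2\|\Psi(u^*)-\mu\|_\circ^2+\frac{48\kappa}b,\qquad\mathbb E\|\Psi(\bar u)-\mu\|_\circ^2\le2\mathbb E\|r(\bar u)\|_\circ^2+\frac{48\kappa}b.$$
The last two displays give the first claim.

Finally, $\|\zeta^j\|_2^2/\sigma^2$ is an average of squared standard Gaussians. Jensen's inequality gives $\mathbb E\exp(\|\zeta^j\|_2^2/(4\sigma^2))\le\sqrt2$. Hence $\mathbb E\|\zeta\|_\circ^2\le4\sigma^2\log(\sqrt2M)\le4\kappa\sigma^2$. ∎

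### B.3 Bias and Second Moment of the Oracle

*The stream is rarely exhausted.* Let $\mathcal E_t\in\mathcal G_t$ be the event that at most $m/2$ stream points are used before round $t$. Round $s$ uses at most $c_s=1+3\cdot2^{k_s-1}\mathbb 1\{k_s\ge1\}$ points. The $c_s$ are i.i.d. and satisfy
$$c_s\le\bar c:=2^{J+1}\le\frac m{4\log n},\qquad T\,\mathbb Ec_s=T(1+3J/2)\le\frac m8.$$
Using $e^y\le1+2y$ on $[0,1]$ and Markov's inequality,
$$\mathbb P[\mathcal E_t^c]\le\exp\Big(-\frac m{2\bar c}+\frac{2T\,\mathbb Ec_s}{\bar c}\Big)\le e^{-m/(4\bar c)}\le\frac1n.\tag{7}$$

*One call.* By Lemma 2, the transcript up to the choice of $q_t$ is $\rho$-zCDP. Let $u^*$ be given by Lemma 4 for this transcript and $q_t$. Define the $\mathcal G_t$-measurable variables
$$W=\frac{8\kappa|u^*|^2}\rho+32m\|\Psi(u^*)-\mu_t\|_\circ^2+912\kappa,\qquad W'=2W+\frac{128\kappa d}{m\rho}.$$
Lemma 4 gives $\mathbb EW\le C\kappa$.

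The number of used stream points depends only on the levels. So the unused points are i.i.d. and independent of $(\mathcal G_t,k_t)$. On $\mathcal E_t$, conditionally on $(\mathcal G_t,k_t)$, the law of a call $\mathrm{Cal}(q_t,b)$ therefore depends only on $b$, $q_t$ and the reference set. Denote its mean by $\nu(b)$. Lemma 5, $b\le m$ and $\mathbb E\zeta=0$ give
$$\|\nu(b)-\mu_t\|_\circ^2\le\frac Wb,\qquad\mathbb E\big[\|\mathrm{Cal}(q_t,b)-\mu_t\|_\circ^2\mid\mathcal G_t,k_t\big]\le\frac{W'}b.\tag{8}$$

*Bias.* On $\mathcal E_t$,
$$\mathbb E[\hat g_t\mid\mathcal G_t]=\nu(1)+\sum_{k=1}^J\big(\nu(2^k)-\nu(2^{k-1})\big)=\nu(2^J).$$
Outside $\mathcal E_t$ we have $\|\beta_t\|_\circ=\|\mu_t\|_\circ\le1$. Since $2^{-J}\le16\log n/m$, (7) and (8) give
$$\mathbb E\|\beta_t\|_\circ^2\le2^{-J}\mathbb EW+\frac1n\le\frac{C\kappa\log n}n.$$

*Second moment.* On $\mathcal E_t$, write $\hat g_t$ as $\mu_t$ plus the weighted errors of the three calls. By (8),
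$$\mathbb E[\|\hat g_t\|_\circ^2\mid\mathcal G_t]\le4\Big(1+W'+\sum_{k=1}^J2^{-k}4^k(2^{-k}+2^{1-k})W'\Big)=4+4(1+3J)W'.$$
Outside $\mathcal E_t$ we have $\hat g_t=0$. Taking expectations gives $\mathbb E\|\hat g_t\|_\circ^2\le C\Gamma$. ∎

For later use, put $\omega_t=\hat g_t-\mathbb E[\hat g_t\mid\mathcal G_t]$, so that $\mu_t=\hat g_t-\omega_t-\beta_t$. The $\omega_t$ are martingale differences with $\mathbb E\|\omega_t\|_\circ^2\le C\Gamma$. Since $T\ge m/(40J)$ and $J\le\log_2n$,
$$\sqrt{\frac{\kappa\Gamma}T}+\sqrt{\frac{\kappa\log n}n}\le C\kappa\,\gamma_{n,d}\log n.\tag{9}$$

## C Proofs for Continuous Games

**Proof of Theorem 3.** Divide $x^j$ by $D_j$ and $g_j$ by $G_j$, so that $D_j=G_j=1$ and $\mu_t^j=\bar g_j(x_t)$. For $y\in\mathcal X_j$, nonexpansiveness of the projection gives
$$2\eta\langle\hat g_t^j,x_t^j-y\rangle\le\|x_t^j-y\|_2^2-\|x_{t+1}^j-y\|_2^2+\eta^2\|\hat g_t\|_\circ^2.$$
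Sum over $t$ and substitute $\mu_t=\hat g_t-\omega_t-\beta_t$. In the terms involving $\omega_t$, split $x_t^j-y=(x_t^j-x_1^j)+(x_1^j-y)$. Maximizing over $j$ and $y$ gives
$$T\triangle(\pi)\le\frac1{2\eta}+\frac\eta2\sum_t\|\hat g_t\|_\circ^2+\max_j\Big|\sum_t\langle\omega_t^j,x_t^j-x_1^j\rangle\Big|+\Big\|\sum_t\omega_t\Big\|_\circ+\sum_t\|\beta_t\|_\circ.$$

By Theorem 2, the first two terms have expectation at most $C\sqrt{T\Gamma}$. Since $x_t$ is $\mathcal G_t$-measurable, the vectors $(\langle\omega_t^j,x_t^j-x_1^j\rangle)_{j\le N}$ are martingale differences with $N$ scalar blocks and norm at most $\|\omega_t\|_\circ$. So (3) bounds the expectations of the third and fourth terms by $C\sqrt{\kappa T\Gamma}$. The last term has expectation at most $CT\sqrt{\kappa\log n/n}$. Divide by $T$ and apply (9) with $\kappa=\log(eN)$. ∎

**Proof of Corollary 1.** Under (A2), $F_j(x)-F_j(y,x^{-j})\le\langle\bar g_j(x),x^j-y\rangle$, which gives (a). For (b), add this inequality for the two players and use Jensen's inequality:
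$$F(\bar x^1,v)-F(w,\bar x^2)\le\mathbb E_{x\sim\pi}[F(x^1,v)-F(w,x^2)]\le\triangle_1(\pi)+\triangle_2(\pi).$$
For (c), take $y=x^*$ in Definition 1. ∎

## D Proof of Theorem 5

Privacy follows from Theorem 1. Here $\kappa=\log(ed)$, all blocks are scalar, and $\log(eM')\le2\kappa$. Let $h_t=R_t-R_{t-1}$, so that $\|h_t\|_\infty\le2\|\hat g_t\|_\infty$.

Write $w^{j,a,a'}=(R_{t-1}^{j,a,a'})_+^{p-1}$. Stationarity of $x_t^j$ means that
$$x_t^j(a)\sum_{a'}w^{j,a,a'}=\sum_{a'}x_t^j(a')w^{j,a',a}\quad\text{for every }a.$$
Multiplying by $\hat g_t^{j,a}$ and summing over $j$ and $a$ gives $\langle w,h_t\rangle=0$.

Take $\phi$ from Lemma 3 with $M'$ scalar blocks. Then $\nabla\phi((R_{t-1})_+)$ is a multiple of $w$. Also $(R_t)_+\le|(R_{t-1})_++h_t|$ coordinatewise. By (2),
$$\phi((R_t)_+)\le\phi((R_{t-1})_+)+24\kappa\|\hat g_t\|_\infty^2.$$
Summing and using Theorem 2 gives $\mathbb E\|(R_T)_+\|_\infty\le C\sqrt{\kappa T\Gamma}$.

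For a triple $(j,a,a')$, write $\ell(y)=y^{j,a}-y^{j,a'}$. The corresponding gain in Definition 2, multiplied by $T$, equals
$$\begin{aligned}\sum_t\mathbb 1\{a_t^j=a\}\ell(\mu_t)={}&R_T^{j,a,a'}+\sum_t\big(\mathbb 1\{a_t^j=a\}-x_t^j(a)\big)\ell(\mu_t)\\&-\sum_tx_t^j(a)\ell(\omega_t)-\sum_tx_t^j(a)\ell(\beta_t).\end{aligned}$$

The quantity $\ell(\mu_t)$ depends only on $\mathbf a_t^{-j}$, which is independent of $a_t^j$ given the earlier rounds. Hence the first sum on the right is a martingale with increments bounded by one. The second is a martingale with increments bounded by $2\|\omega_t\|_\infty$. By (3), their largest absolute values over all triples have expectation at most $C\sqrt{\kappa T\Gamma}$. The last sum is at most $2\sum_t\|\beta_t\|_\infty$ in absolute value. Divide by $T$ and apply Theorem 2 and (9). ∎

## E Proof of Theorem 4

Let $z\in\{-1,0,1\}^d$ have mean $\mu$, and take
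$$\mathcal X_j=\frac1{2\sqrt{d_j}}[-1,1]^{d_j},\qquad f_j(x;z)=-\frac{\langle x^j,z^j\rangle}{\sqrt{d_j}}.$$
Assumptions (A1) and (A2) hold with $G_j=D_j=1$. From the output $\pi$, define $s\in[-1,1]^d$ by $s^j=2\sqrt{d_j}\,\mathbb E_\pi x^j$. Then $\triangle_j(\pi)=(\|\mu^j\|_1-\langle s^j,\mu^j\rangle)/(2d_j)$. Averaging with weights $d_j/d$ gives
$$\triangle(\pi)\ge\frac{\|\mu\|_1-\langle s,\mu\rangle}{2d}.\tag{10}$$

For finite games, take $z\in\{-1,0,1\}^N$, actions $a^j=\pm1$, costs $f_j=(1-a^jz^j)/2$, and $s^j=\mathbb E_\pi a^j$. Then (10) holds for $\triangle^{\rm ce}$ with $N$ in place of $d$. So it suffices to bound the right side of (10) from below.

**The statistical term.** Let $z=\pm(1,\dots,1)$, where the sign has mean $\theta_0$ or $-\theta_0$, and $\theta_0=1/(4\sqrt n)$. The two laws of $S$ have Kullback–Leibler divergence at most $3n\theta_0^2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence the two expectations of $\frac1d\sum_ks_k$ differ by at most one. The right side of (10), averaged over the two cases, has expectation at least $\theta_0/4=1/(16\sqrt n)$.

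**The privacy term.** Put
$$L=\log(1/\delta),\qquad h=\min\big\{\lfloor\sqrt{d/L}/20\rfloor,\ n\big\}\ge1,\qquad\alpha=\min\Big\{1,\frac{hL}{8n\epsilon}\Big\}.$$
If $h=n$ then $\alpha=1$. Otherwise $h\ge\sqrt{d/L}/40$. In both cases $\alpha\ge\min\{1,\sqrt{dL}/(320n\epsilon)\}$.

Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, draw $y_1,\dots,y_h\in\{\pm1\}^d$ independently, with independent coordinates and mean $\theta$. Let $\mathcal D$ put mass $\alpha/h$ on each $y_i$ and the remaining mass on $0$. Then $\mu=\alpha\bar y$, where $\bar y=\frac1h\sum_iy_i$. By Jensen's inequality, $\mathbb E\|\bar y\|_1\ge\mathbb E\|\theta\|_1=d/2$.

Let $Y_i=\langle s,y_i-\theta\rangle$. Differentiating the likelihood of $(y_i)_i$ gives
$$(1-\theta_k^2)\,\frac{\partial}{\partial\theta_k}\mathbb E[s_k\mid\theta]=\mathbb E\Big[s_k\sum_i(y_{ik}-\theta_k)\ \Big|\ \theta\Big].$$
Integration by parts yields $\sum_i\mathbb EY_i=2\,\mathbb E\langle s,\theta\rangle$. Therefore
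$$\mathbb E\langle s,\bar y\rangle=\Big(\frac12+\frac1h\Big)\sum_i\mathbb EY_i.\tag{11}$$

Generate $S$ from i.i.d. labels in $\{0,\dots,h\}$, independent of $(\theta,y)$. The number $n_i$ of points with label $i$ is binomial with mean $\bar n=n\alpha/h\le L/(8\epsilon)$. Let $s'$ be the output when these points are replaced by $0$. Given $\theta$ and the labels, $s'$ is independent of $y_i$. By Hoeffding's inequality,
$$\mathbb P\big[\langle s',y_i-\theta\rangle>\sqrt{2dL}\ \big|\ \text{labels}\big]\le\delta.$$
Applying the definition of DP $n_i$ times gives
$$\mathbb P\big[Y_i>\sqrt{2dL}\ \big|\ \text{labels}\big]\le(1+n_i)e^{\epsilon n_i}\delta.$$

For $\epsilon\le1$, the binomial moment generating function and its derivative give
$$\mathbb E[(1+n_i)e^{\epsilon n_i}]\le(1+3\bar n)e^{2\epsilon\bar n}\le(1+3\bar n)\delta^{-1/4}.$$
Since $h(1+3\bar n)\le4n$ and $\delta\le n^{-2}$, we obtain $\sum_i\mathbb P[Y_i>\sqrt{2dL}]\le4/\sqrt n$. As $Y_i\le2d$ and $n\ge10^4$,
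$$\sum_i\mathbb EY_i\le h\sqrt{2dL}+\frac{8d}{\sqrt n}\le\Big(\frac{\sqrt2}{20}+0.08\Big)d\le\frac d6.$$

By (11), $\mathbb E\langle s,\bar y\rangle\le d/4$. So the right side of (10) has expectation at least $\alpha/8$, and some fixed $\mathcal D$ attains this bound. Taking the larger of the statistical and privacy bounds proves the theorem. ∎
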